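\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\RT}{\mathbb{R}^{[m,n]}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{The Smallest Shift That Guarantees Convergence\\
of the Power Method for Tensor Eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shifted symmetric higher-order power method (SS-HOPM) of Kolda and Mayo is
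a standard way to compute real eigenpairs of a real symmetric tensor $\A$ of
order $m\ge3$. It is known to converge for shifts $\alpha>(m-1)\|\A\|$, where
$\|\A\|$ is the spectral norm. In this paper, we determine the exact worst-case
threshold. In every dimension $n\ge2$, a shift $\alpha\ge0$ gives convergence
for all tensors of spectral norm one and all starting points if and only if
$\alpha\ge c_m$, where $c_3=5\sqrt{15}/18$, $c_4=5/4$, $c_5\approx1.5438$, and
$c_m=m/2-1$ for $m\ge6$. More generally, we characterize the Lipschitz rules
for choosing the shift from the current eigenvalue estimate that have this
property. The whole sequence of iterates converges at a power rate, even at the
threshold, where its path can have infinite length. We also show that any shift
greater than the Frobenius norm of $\A$ suffices, whatever the order. The sharp
bound comes from a convex function obtained as the largest root of a hyperbolic
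polynomial.
\end{abstract}

\section{Introduction}

Eigenpairs of symmetric tensors arise in rank-1 approximation \cite{DDV},
source separation \cite{KR}, and tensor decomposition \cite{KP}. We work with
the Z-eigenpairs of Qi \cite{Qi}, which are the $l^2$-eigenpairs of Lim
\cite{Lim}.

\begin{definition}
Let $\A$ be a real symmetric tensor of order $m$ and dimension $n$, and let
$\A x^{m-1}$ be the vector with entries
$\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. A pair
$(\lambda,x)\in\R\times\R^n$ is an \emph{eigenpair} of $\A$ if
\[
  \A x^{m-1}=\lambda x\quad\text{and}\quad\|x\|=1.
\]
\end{definition}

The shifted symmetric higher-order power method (SS-HOPM) repeatedly replaces
$x$ by the normalization of $\A x^{m-1}+\alpha x$. The choice of $\alpha$
matters: a small shift may fail to give convergence, and a large one makes
every step short.

The existing theory takes $\alpha$ large enough that
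$\A x^m+\alpha\|x\|^m$ is convex. This idea goes back to Kofidis and Regalia
\cite{KR,RK}. The main theorem of Kolda and Mayo \cite[Theorem~4.4]{KM} shows
that the eigenvalue estimates converge when $\alpha>(m-1)\|\A\|$, and that the
vectors converge if there are finitely many real eigenvectors. Kileel and
Pereira \cite{KP} removed the finiteness assumption, as Kolda and Mayo had
conjectured one could. They also obtained a power rate and studied the
avoidance of saddle points, still under convexity. Convexity likewise governs
the shift in the adaptive \cite{KM2} and extrapolated \cite{PS} versions of the
method.

In this paper, we find the smallest shift that works for all tensors of a given
spectral norm. We prove that the factor $m-1$ can be replaced by
\begin{equation}\label{eq:cm}
 c_m=\begin{cases}
  5\sqrt{15}/18\approx1.0758, & m=3,\\[2pt]
  5/4, & m=4,\\[2pt]
  \frac{21\sqrt{29}-33}{50}\bigl(\frac{21+3\sqrt{29}}{40}\bigr)^{1/2}
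    \approx1.5438, & m=5,\\[2pt]
  m/2-1, & m\ge6,
 \end{cases}
\end{equation}
with equality $\alpha=c_m\|\A\|$ allowed, and by no smaller number. This
follows from a necessary and sufficient condition on shifts that are Lipschitz
functions of the current eigenvalue estimate. Because the spectral norm is
NP-hard to compute \cite{HL}, we also prove that the easily checked condition
$\alpha>\|\A\|_F$ suffices. These are worst-case thresholds; an individual
tensor may tolerate a smaller shift.

Two ingredients of the proof have antecedents in other areas. First, we attach
a hyperbolic polynomial to $\A$. For $m=3$ it is, up to scaling, the cubic that
Saunderson \cite[\S5]{Sa} used to show that testing hyperbolicity is hard.
Second, at the threshold the usual finite-length argument \cite{AMA} cannot
work, and we apply the {\L}ojasiewicz inequality to a function of two
consecutive iterates. This function is the spherical analogue of the edge
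coupling of Litman \cite{Li}, who observed for gradient descent that its
gradient is proportional to the two-step displacement.

\section{Preliminaries}

Throughout, $m\ge3$ and $n\ge2$. We let $\Sigma$ be the unit sphere in $\R^n$
and $e_1$ the first coordinate vector. For $x\in\Sigma$, the matrix
$P_x=I-xx^T$ projects onto $x^\perp$.

\subsection{Tensors}

Let $\RT$ be the space of real tensors of order $m$ and dimension $n$. A tensor
is symmetric if permuting its indices leaves its entries unchanged. For
symmetric $\A$, we write $\A x^j$ for its contraction with $j$ copies of $x$,
and we set $f(x)=\A x^m$. Then $\nabla f(x)=m\A x^{m-1}$ and
$\nabla^2f(x)=m(m-1)\A x^{m-2}$. The extreme values $\lmin$ and $\lmax$ of $f$
on $\Sigma$ are the extreme eigenvalues of $\A$. The spectral and Frobenius
norms are
\[
 \|\A\|=\max_{x\in\Sigma}|f(x)|\quad\text{and}\quad
 \|\A\|_F=\Bigl(\sum a_{i_1\cdots i_m}^2\Bigr)^{1/2}\ge\|\A\|.
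\]

\subsection{Chebyshev and hyperbolic polynomials}

The Chebyshev polynomial $T_m$ is defined by $T_m(\cos\varphi)=\cos m\varphi$.
It has the parity of $m$, so $\|x\|^mT_m(t/\|x\|)$ is a homogeneous polynomial
of degree $m$ in $(t,x)$. It satisfies $T_m'(1)=m^2$,
$T_m''(1)=m^2(m^2-1)/3$, and
\begin{equation}\label{eq:roots}
 T_m(t)-\cos m\varphi=2^{m-1}\prod_{j=0}^{m-1}
 \bigl(t-\cos(\varphi+2\pi j/m)\bigr).
\end{equation}
The zeros of $T_m'$ are simple and equal $\cos(j\pi/m)$ for $1\le j\le m-1$.
We denote the largest by
\[
 \xi=\cos(\pi/m)>0.
\]
On $[\xi,\infty)$, the polynomial $T_m$ is convex and strictly increasing, and
it maps $[\xi,1]$ onto $[-1,1]$.

\begin{theorem}[G{\aa}rding \cite{Ga}]\label{thm:garding}
Let $Q(t,x)$ be a real homogeneous polynomial on $\R\times\R^n$ with
$Q(1,0)\ne0$. Suppose that $Q$ is hyperbolic, i.e., $t\mapsto Q(t,x)$ has only
real roots for every $x$. Then the largest root is a convex and positively
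homogeneous function of $x$.
\end{theorem}

\subsection{Analytic functions}

The next statement follows from the usual local form of the {\L}ojasiewicz
inequality by covering the zero set of $F$ with finitely many neighborhoods.

\begin{theorem}[{\L}ojasiewicz \cite{Lo}]\label{thm:loj}
Let $F$ be real analytic on a compact real analytic submanifold of a Euclidean
space, and let $\operatorname{grad}F$ be its gradient along that manifold.
There are $\nu\in(0,1)$ and $L,\eta>0$ such that
$|F|^\nu\le L\|\operatorname{grad}F\|$ wherever $|F|<\eta$.
\end{theorem}

\subsection{Fixed point theory}

We need the following consequence of the center-stable manifold theorem only in
\S\ref{sec:fp}.

\begin{theorem}[{Mu\c{s}at and Boumal \cite[Theorem 2]{MB}}]\label{thm:mb}
Let $\phi$ be a $C^1$ map of a smooth manifold into itself whose differential
is invertible almost everywhere. The starting points whose orbits converge to a
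fixed point at which the differential has spectral radius greater than one form
a set of measure zero.
\end{theorem}

\section{Shifted symmetric higher-order power method (SS-HOPM)}

Algorithm~\ref{alg} states SS-HOPM with a shift that may depend on the current
eigenvalue estimate. For constant $\alpha\ge0$, it is the method of \cite{KM}.
The method of \cite{KM} for $\alpha<0$ produces the same vectors as
Algorithm~\ref{alg} applied to $-\A$ and $-\alpha$, so it needs no separate
analysis. We say that the algorithm \emph{converges} if no $\hat x_{k+1}$
vanishes and $\{x_k\}$ has a limit.

\begin{algorithm}[ht]
\caption{SS-HOPM}\label{alg}
\begin{algorithmic}[1]
\Require A symmetric $\A\in\RT$, a real function $\alpha(\cdot)$, and
$x_0\in\Sigma$. Let $\lambda_0=\A x_0^m$.
\For{$k=0,1,\dots$}
\State $\hat x_{k+1}\gets\A x_k^{m-1}+\alpha(\lambda_k)x_k$
\State $x_{k+1}\gets\hat x_{k+1}/\|\hat x_{k+1}\|$
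\State $\lambda_{k+1}\gets\A x_{k+1}^m$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Properties of $f$ on the sphere}

For $x\in\Sigma$, define the residual and the projected Hessian by
\[
 r(x)=\A x^{m-1}-f(x)x\quad\text{and}\quad
 C(x)=P_x\bigl((m-1)\A x^{m-2}-f(x)I\bigr)P_x.
\]
The gradient of $f$ along $\Sigma$ is $mr(x)$, and it vanishes exactly at the
eigenvectors. As in \cite{KM}, an eigenpair is \emph{negative stable} if $C(x)$
is negative definite on $x^\perp$.

\begin{lemma}\label{lem:taylor}
Let $p\in\R^n$ and $\ell(y)=f(y)/m-p^Ty$. For $x,y\in\Sigma$ and $v=y-x$,
\begin{align}
 \ell(y)-\ell(x)&=(r(x)-P_xp)^Tv+\tfrac12v^T\bigl(C(x)+(p^Tx)I\bigr)v
   +O(\|v\|^3),\label{eq:taylor}\\
 P_x\bigl(r(y)-r(x)\bigr)&=C(x)v+O(\|v\|^2),\label{eq:dr}
\end{align}
with constants depending only on $\A$.
\end{lemma}

\begin{proof}
We have $x^Tv=-\|v\|^2/2$, so $v=P_xv+O(\|v\|^2)$. Taylor's formula gives
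\[
 \ell(y)-\ell(x)=(\A x^{m-1}-p)^Tv+\tfrac{m-1}2v^T(\A x^{m-2})v+O(\|v\|^3).
\]
Substituting $\A x^{m-1}-p=r(x)-P_xp+(f(x)-p^Tx)x$ yields \eqref{eq:taylor}.
The derivative of the polynomial map $r$ is
$(m-1)\A x^{m-2}-f(x)I-x\nabla f(x)^T$, which yields \eqref{eq:dr}.
\end{proof}

\subsection{Convergence under convexity}

Kolda and Mayo require a constant shift greater than
$\beta(\A)=(m-1)\max_{x\in\Sigma}\rho(\A x^{m-2})$, where $\rho$ is the
spectral radius. By Banach's theorem \cite{Ba}, a symmetric multilinear form on
a Euclidean space attains its norm, in absolute value, on the diagonal. Hence
$\beta(\A)=(m-1)\|\A\|$. We use this identity only to compare results. The
first example below suggests that this bound is too cautious, and the second
supplies the tensors that will determine the true threshold.

\begin{example}\label{ex:km}
Two tensors are used throughout \cite{KM}: one in $\R^{[4,3]}$ due to Kofidis
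and Regalia, and one in $\R^{[3,3]}$ \cite[Examples 3.5 and 3.6]{KM}. According
to the eigenvalues listed there, their spectral norms are $1.0954$ and
$0.8730$, so $\beta(\A)\approx3.286$ and $1.746$. Convergence is nevertheless
observed with $\alpha=\pm2$ and $\alpha=\pm1$, respectively.
\end{example}

\begin{example}\label{ex:cheb}
For $a\in[\xi,1]$, let $\Z_a\in\RT$ be the symmetric tensor with
\[
 \Z_ax^m=\|x\|^m\,T_m\bigl(a\,e_1^Tx/\|x\|\bigr).
\]
The case $a=1$ is the Chebyshev form of \cite{AKU}. On $\Sigma$, the form takes
values in $[-1,1]$. It equals $-1$ where $ae_1^Tx=\xi$ and $1$ where
$ae_1^Tx=\cos(2\pi/m)$. Thus $\lmin=-1$, $\lmax=1$, and $\|\Z_a\|=1$. Moreover,
$mr(x)=aT_m'(ae_1^Tx)P_xe_1$, so $(T_m(a),e_1)$ is an eigenpair.

Suppose $\alpha(\lambda)+\lambda>0$ on $[-1,1]$. Fix a unit vector
$u\perp e_1$ and let $x(h)=e_1\cos h+u\sin h$. Since
$P_{x(h)}e_1=-x'(h)\sin h$, one step of Algorithm~\ref{alg} sends $x(h)$ to
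$x(\Phi(h))$, where
\begin{equation}\label{eq:Phi}
 \Phi(h)=h-\arctan\frac{aT_m'(b)\sin h}{m(\alpha(\lambda)+\lambda)},
 \qquad b=a\cos h,\quad\lambda=T_m(b).
\end{equation}
The function $\Phi$ is odd. Therefore any solution of $\Phi(h)=-h$ in
$(0,\pi/2)$ gives a cycle of period two.
\end{example}

\section{SS-HOPM with the smallest shift}

Define $\gamma_m:[-1,1]\to\R$ by
\begin{equation}\label{eq:gamma}
 \gamma_m(\lambda)=\frac{b\,T_m'(b)}{2m}-\lambda,
 \quad\text{where } b=\cos\Bigl(\frac{\arccos\lambda}{m}\Bigr)\in[\xi,1].
\end{equation}
Note that $T_m(b)=\lambda$. This section has two main results.
Theorem~\ref{thm:conv} proves convergence whenever the shift satisfies the
following condition, which takes the place of convexity.
Theorem~\ref{thm:sharp} shows that a Lipschitz rule gives convergence for all
tensors of norm one exactly when $\alpha\ge\gamma_m$. Corollary~\ref{cor:const}
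collects the consequences for constant shifts.

\begin{definition}
A number $\alpha$ is \emph{admissible} at $x\in\Sigma$ if
\begin{equation}\label{eq:G}
 G(y;x,\alpha)\equiv\frac{f(y)-f(x)}m-r(x)^Ty+(\alpha+f(x))\|y-x\|^2\ge0
 \quad\text{for all }y\in\Sigma.
\end{equation}
\end{definition}

Any number larger than an admissible one is also admissible.

\subsection{Convergence analysis}

We begin with the lemmas that provide admissible shifts.

\begin{lemma}\label{lem:comp}
Let $B:\R^n\to\R$ be convex and positively homogeneous with $B\ge b_0$ on
$\Sigma$. Let $T$ be a polynomial that is convex on $[b_0,\infty)$, with
$T'(b_0)=0$ and $T'>0$ on $(b_0,\infty)$. If $f=T\circ B$ on $\Sigma$, then
$bT'(b)/(2m)-f(x)$ is admissible at $x\in\Sigma$, where $b=B(x)$.
\end{lemma}

\begin{proof}
If $b=b_0$, then $x$ minimizes $f$ on $\Sigma$. Hence $r(x)=0$, and
\eqref{eq:G} reduces to $f(y)\ge f(x)$.

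Let $b>b_0$. Since $B(y)=\|y\|\,T^{-1}(f(y/\|y\|))$, the function $B$ is
differentiable at $x$. Euler's identity gives the radial part of its gradient,
and the chain rule gives the tangential part:
\[
 \nabla B(x)=bx+mr(x)/T'(b).
\]
Convexity gives $B(y)\ge b+\nabla B(x)^T(y-x)$. For $y\in\Sigma$, the convexity
of $T$ then gives
\[
 f(y)-f(x)\ge T'(b)\bigl(B(y)-b\bigr)
 \ge m\,r(x)^Ty-\tfrac12bT'(b)\|y-x\|^2.
\]
Dividing by $m$ proves the claim.
\end{proof}

The next lemma is the key to the sharp constant. It shows that every tensor of
norm at most one has such a representation with $T=T_m$.

\begin{lemma}\label{lem:cheb}
If $\|\A\|\le1$, then $\gamma_m(f(x))$ is admissible at every $x\in\Sigma$.
\end{lemma}

\begin{proof}
The polynomial
\[
 Q(t,x)=\|x\|^mT_m(t/\|x\|)-f(x)
\]
is homogeneous, and $Q(t,0)=2^{m-1}t^m$. For $x\in\Sigma$, write
$f(x)=\cos m\varphi$ with $\varphi\in[0,\pi/m]$. By \eqref{eq:roots}, all roots
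of $Q(\cdot,x)$ are real, and the largest is $\cos\varphi\ge\xi$. By
homogeneity, $Q$ is hyperbolic. Theorem~\ref{thm:garding} shows that its
largest root $B(x)$ is convex and positively homogeneous. Since $f=T_m\circ B$
on $\Sigma$, Lemma~\ref{lem:comp} applies with $b_0=\xi$.
\end{proof}

\begin{lemma}\label{lem:cm}
The maximum of $\gamma_m$ on $[-1,1]$ is the number $c_m>1$ in \eqref{eq:cm}.
It is attained at $T_m(a_m)$ for some $a_m\in(\xi,1]$, with $a_m=1$ if $m\ge6$.
\end{lemma}

\begin{proof}
We maximize $\psi(b)=bT_m'(b)/(2m)-T_m(b)$ on $[\xi,1]$. For $b>\xi$,
\[
 2m\psi'(b)=T_m'(b)\bigl(R(b)-(2m-1)\bigr),\qquad
 R(b)=\frac{bT_m''(b)}{T_m'(b)}
     =\sum_{j=1}^{m-1}\frac{b^2}{b^2-\cos^2(j\pi/m)},
\]
where we used the symmetry of the zeros of $T_m'$. The function $R$ decreases
strictly from $+\infty$ to $R(1)=(m^2-1)/3$. We have $R(1)\ge2m-1$ exactly when
$m\ge6$, and then the maximum is $\psi(1)=m/2-1$.

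For $m=3,4,5$, the maximum is at the unique critical point $a_m\in(\xi,1)$. In
these cases $\psi(b)$ is
\[
 -2b^3+\tfrac52b,\qquad-4b^4+6b^2-1,\qquad-8b^5+14b^3-\tfrac92b,
\]
and $a_m^2$ is $5/12$, $3/4$, and $(21+3\sqrt{29})/40$, respectively.
Substitution gives \eqref{eq:cm}.
\end{proof}

\begin{lemma}\label{lem:frob}
The number $\|\A\|_F$ is admissible at every $x\in\Sigma$.
\end{lemma}

\begin{proof}
Write $y=cx+su$ with $u\in\Sigma\cap x^\perp$ and $c^2+s^2=1$. Put
\[
 X=x^{\otimes m},\qquad
 U=\sum_{j=1}^mx^{\otimes(j-1)}\otimes u\otimes x^{\otimes(m-j)},\qquad
 V=y^{\otimes m}-X-sU,
\]
and $\eta=2m(1-c)$. Then
$mG(y;x,\alpha)=\langle\A,V+\eta X\rangle+\eta\alpha$. By the Cauchy--Schwarz
inequality, it suffices to show $\|V+\eta X\|_F\le\eta$. Since
$\langle V,X\rangle=c^m-1$, this is equivalent to
\begin{equation}\label{eq:V}
 \|V\|_F^2\le4m(1-c)(1-c^m).
\end{equation}
From $\|U\|_F^2=m$, $\langle U,X\rangle=0$, and
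$\langle U,y^{\otimes m}\rangle=msc^{m-1}$, we obtain
\[
 \|V\|_F^2=2(1-c^m)+ms^2(1-2c^{m-1}).
\]
If $c\ge0$, Bernoulli's inequality gives $2(1-c^m)\le ms^2$. Thus
$\|V\|_F^2\le2ms^2(1-c^{m-1})$, and \eqref{eq:V} follows from $s^2\le2(1-c)$
and $c^{m-1}\ge c^m$. If $c<0$, then $s^2\le1-c^m$. Thus
$\|V\|_F^2\le(2+3m)(1-c^m)$, and \eqref{eq:V} follows again.
\end{proof}

\begin{lemma}\label{lem:convex}
If $\hat f(x)=f(x)+\kappa\|x\|^m$ is convex on $\R^n$, then $(\kappa-f(x))/2$
is admissible at every $x\in\Sigma$.
\end{lemma}

\begin{proof}
The function $\hat f$ and its gradient vanish at the origin, so $\hat f\ge0$.
Then $B=\hat f^{1/m}$ is the gauge of the convex set $\{\hat f\le1\}$ and is
therefore convex. Apply Lemma~\ref{lem:comp} with $T(b)=b^m-\kappa$ and
$b_0=0$.
\end{proof}

We now prove that admissible shifts give convergence. The guaranteed increase
in $\lambda_k$ is only of fourth order in the step, and
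$\sum\|x_{k+1}-x_k\|$ can be infinite (Example~\ref{ex:slow}). The proof
therefore estimates the displacement over two steps.

\begin{theorem}\label{thm:conv}
Let $\A\in\RT$ be symmetric, $x_0\in\Sigma$, and $\Lambda=[\lambda_0,\lmax]$.
Let $\alpha:\Lambda\to\R$ be Lipschitz with $\alpha(\lambda)+\lambda>0$ on
$\Lambda$. Assume that $\alpha(f(x))$ is admissible at every $x\in\Sigma$ with
$f(x)\in\Lambda$. Then Algorithm~\ref{alg} is well defined and has the
following properties.
\begin{enumerate}
\item[(a)] For all $k$, we have
$\lambda_{k+1}-\lambda_k\ge\frac m4(\alpha(\lambda_k)+\lambda_k)\|x_{k+1}-x_k\|^4$.
\item[(b)] The limit $\lambda_*$ of $\{\lambda_k\}$ satisfies
$\lambda_*-\lambda_k=O(1/k)$.
\item[(c)] There is $\epsilon>0$ such that
$\sum_{j\ge k}\|x_{j+2}-x_j\|=O(k^{-\epsilon})$.
\item[(d)] There is an eigenpair $(\lambda_*,x_*)$ of $\A$ such that
$\|x_k-x_*\|=O(k^{-\epsilon})$.
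\end{enumerate}
The exponent $\epsilon$ and the implied constants may depend on $\A$, $\alpha$,
and $x_0$.
\end{theorem}

\begin{proof}
We abbreviate
\begin{gather*}
 r_k=r(x_k),\qquad P_k=P_{x_k},\qquad
 \sigma_k=\alpha(\lambda_k)+\lambda_k,\qquad
 G_k=G(\,\cdot\,;x_k,\alpha(\lambda_k)),\\
 s_k=x_{k+1}-x_k,\qquad d_k=x_{k+2}-x_k,\qquad
 \Delta_k=\lambda_{k+1}-\lambda_k.
\end{gather*}
All implied constants depend only on $\A$, $\alpha$, and $x_0$.

\medskip
(a) Suppose $\lambda_k\in\Lambda$. Then $\hat x_{k+1}=\sigma_kx_k+r_k$ with
$\sigma_k>0$ and $r_k\perp x_k$. Hence $x_{k+1}$ is defined, it makes an angle
$\theta_k<\pi/2$ with $x_k$, and
\begin{equation}\label{eq:step}
 \|\hat x_{k+1}\|=\frac{\sigma_k}{\cos\theta_k},\qquad
 r_k=\frac{\sigma_k}{\cos\theta_k}P_kx_{k+1},\qquad
 \|s_k\|^2=2(1-\cos\theta_k).
\end{equation}
In particular, $r_k^Tx_{k+1}=\sigma_k\sin^2\theta_k/\cos\theta_k$. Substituting
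in \eqref{eq:G} gives
\begin{equation}\label{eq:ascent}
 \frac{\Delta_k}m=G_k(x_{k+1})+\sigma_k\frac{(1-\cos\theta_k)^2}{\cos\theta_k}
 \ge G_k(x_{k+1})+\frac{\sigma_k}4\|s_k\|^4.
\end{equation}
Since $G_k\ge0$, this proves the inequality in (a). It also shows that
$\lambda_{k+1}\in\Lambda$, so induction applies.

\medskip
(b) The sequence $\{\lambda_k\}$ is bounded and nondecreasing, so it has a
limit $\lambda_*\in\Lambda$. Put $E_k=\lambda_*-\lambda_k$ and
$\sigma=\alpha(\lambda_*)+\lambda_*>0$. The Lipschitz condition and (a) give
\[
 \sigma_k-\sigma=O(E_k),\qquad
 \|P_kx_{k+1}\|=\|P_{k+1}x_k\|\le\|s_k\|=O(\Delta_k^{1/4}).
\]
In particular, $\theta_k\to0$. From now on, $k$ is sufficiently large.

We first use the fact that $G_k$ is nonnegative on $\Sigma$ but, by
\eqref{eq:ascent}, at most $\Delta_k/m$ at $x_{k+1}$. On $\Sigma$, the function
$G_k(y)$ differs by a constant from $f(y)/m-p^Ty$ with
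$p=\hat x_{k+1}+\sigma_kx_k$. The vector and the matrix in its expansion
\eqref{eq:taylor} about $x_{k+1}$ are
\[
 g_k=r_{k+1}-\sigma_kP_{k+1}x_k,\qquad
 M_k=C(x_{k+1})+\sigma_k\bigl(\cos\theta_k+1/\cos\theta_k\bigr)I.
\]
Both are bounded, and $g_k\perp x_{k+1}$. Given any $u\perp x_{k+1}$, let $y$
be the normalization of $x_{k+1}-u$. Then $v=y-x_{k+1}$ satisfies
$\|v\|\le\|u\|$ and $\|v+u\|\le\|u\|^2/2$. Thus $G_k(y)\ge0$ implies
\begin{equation}\label{eq:test}
 g_k^Tu\le\frac{\Delta_k}m+\frac12u^TM_ku
 +O\bigl(\|g_k\|\|u\|^2+\|u\|^3\bigr)
 \quad\text{for all }u\perp x_{k+1}.
\end{equation}
Taking $u=tg_k$ with a small fixed $t>0$ shows that $g_k=O(\Delta_k^{1/2})$.

Next, define an analytic function on $\Sigma\times\Sigma$ by
\[
 F(x,y)=\frac{f(x)+f(y)-2\lambda_*}m+\sigma(1-x^Ty).
\]
Its values along the iteration are
\begin{equation}\label{eq:Fk}
 F_k\equiv F(x_k,x_{k+1})=\frac\sigma2\|s_k\|^2-\frac{E_k+E_{k+1}}m\to0.
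\end{equation}
By \eqref{eq:step}, the two components of
$\operatorname{grad}F(x_k,x_{k+1})$ are
\begin{align*}
 z_k\equiv r_k-\sigma P_kx_{k+1}&=O\bigl(E_k\|s_k\|+\|s_k\|^3\bigr),\\
 r_{k+1}-\sigma P_{k+1}x_k&=g_k+O\bigl(E_k\|s_k\|\bigr).
\end{align*}
Theorem~\ref{thm:loj} provides $\nu\in(0,1)$ such that
$|F_k|\le|F_k|^\nu=O(\Delta_k^{1/2}+E_k\|s_k\|)$. With \eqref{eq:Fk}, this
gives $E_k=O(\Delta_k^{1/2}+E_k\|s_k\|)$. The last term can be absorbed because
$s_k\to0$. Consequently,
\begin{equation}\label{eq:orders}
 E_k=O(\Delta_k^{1/2}),\qquad F_k=O(\Delta_k^{1/(2\nu)}),\qquad
 z_k=O(\Delta_k^{3/4}).
\end{equation}
The first estimate says that $E_k^2\le L(E_k-E_{k+1})$ for some $L>0$. Hence
$1/E_{k+1}-1/E_k\ge1/L$ as long as $E_{k+1}>0$, and (b) follows.

\medskip
(c) Let $\delta_k=(\lambda_{k+3}-\lambda_k)^{1/4}$, which tends to zero. For
$k\le j\le k+2$, part (b) shows that
\[
 s_j=O(\delta_k),\qquad
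 \|g_j\|+|\sigma_j-\sigma|+(1-\cos\theta_j)=O(\delta_k^2),\qquad
 z_j=O(\delta_k^3).
\]
Now let $j\in\{k,k+1\}$ and $k\le i\le k+3$. Because $d_j\perp x_j+x_{j+2}$,
\[
 x_i^Td_j=\bigl(x_i-\tfrac12(x_j+x_{j+2})\bigr)^Td_j=O(\delta_k\|d_j\|).
\]
Also,
\[
 g_j=\sigma P_{j+1}d_j+z_{j+1}+(\sigma-\sigma_j)P_{j+1}x_j
    =\sigma P_{j+1}d_j+O(\delta_k^3).
\]
Together, these relations give
\begin{equation}\label{eq:d}
 d_j=O(\delta_k^2),\qquad P_id_j=d_j+O(\delta_k^3),\qquad
 g_j=\sigma d_j+O(\delta_k^3).
\end{equation}

Define the symmetric matrix $J_k=I+C(x_{k+1})/\sigma$, and note that
$C(x_i)=C(x_{k+1})+O(\delta_k)$. By the definition of $z_l$, we have
$x_{l+1}=x_l\cos\theta_l+(r_l-z_l)/\sigma$ for every $l$. Subtracting the case
$l=k$ from the case $l=k+2$ and applying $P_k$, we find
\[
 P_kd_{k+1}=\cos\theta_{k+2}\,P_kd_k+P_k(r_{k+2}-r_k)/\sigma+O(\delta_k^3).
\]
By \eqref{eq:dr} and \eqref{eq:d}, this becomes
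\begin{equation}\label{eq:rec}
 d_{k+1}=J_kd_k+O(\delta_k^3).
\end{equation}

Set $w_k=(I-J_k)d_k$ and $q_k=w_k^Td_k$, so that
\begin{equation}\label{eq:split}
 \|d_k\|^2=d_k^TJ_kd_k+q_k.
\end{equation}
We bound both terms by expressions that telescope. For the first,
$F_{k+1}-F_k=\ell(x_{k+2})-\ell(x_k)$ with $\ell(y)=f(y)/m-\sigma x_{k+1}^Ty$.
Thus \eqref{eq:taylor} gives
\begin{equation}\label{eq:tel1}
\begin{split}
 F_{k+1}-F_k
 &=z_k^Td_k+\tfrac12d_k^T\bigl(C(x_k)+\sigma\cos\theta_k\,I\bigr)d_k
   +O(\delta_k^6)\\
 &=\tfrac\sigma2\,d_k^TJ_kd_k+O(\delta_k^5).
\end{split}
\end{equation}
For the second, \eqref{eq:rec} and $J_{k+1}=J_k+O(\delta_k)$ give
\[
 q_k-q_{k+1}=d_k^T(I-J_k)(I-J_k^2)d_k+O(\delta_k^5)
 =w_k^T(I+J_k)w_k+O(\delta_k^5).
\]
The vector $w_k=-C(x_{k+1})d_k/\sigma$ is orthogonal to $x_{k+1}$ and is
$O(\delta_k^2)$. Moreover, $M_k=\sigma(I+J_k)+O(\delta_k^2)$ and
$g_k^Tw_k=\sigma q_k+O(\delta_k^5)$. For any $\tau\ge1$, we may therefore take
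$u=\tau w_k$ in \eqref{eq:test} and divide by $\sigma\tau$ to obtain
\begin{equation}\label{eq:tel2}
 q_k\le\frac{\Delta_k}{m\sigma\tau}+\frac\tau2(q_k-q_{k+1})
 +O(\tau^2\delta_k^5).
\end{equation}
Neither the implied constant nor the range of $k$ depends on $\tau$.

Insert \eqref{eq:tel1} and \eqref{eq:tel2} in \eqref{eq:split} and sum over
$k\ge K$. We have $q_k\to0$, $F_k\to0$, and $\sum_{k\ge K}\delta_k^4\le3E_K$.
The last bound implies $\sum_{k\ge K}\delta_k^5\le(3E_K)^{5/4}$. Hence
\[
 \sum_{k\ge K}\|d_k\|^2
 =O\bigl(E_K/\tau+\tau|q_K|+|F_K|+\tau^2E_K^{5/4}\bigr).
\]
Given a large integer $N$, choose $K\in[N,2N)$ with
$\delta_K^4\le3E_N/N=O(N^{-2})$. Then $E_K=O(N^{-1})$ by (b),
$q_K=O(N^{-2})$ by \eqref{eq:d}, and $F_K=O(N^{-1/\nu})$ by \eqref{eq:orders}.
With $\tau=N^{1/12}$, we conclude that
\[
 \sum_{k\ge2N}\|d_k\|^2=O\bigl(N^{-13/12}+N^{-1/\nu}\bigr)
 =O(N^{-1-2\epsilon}),\qquad
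 2\epsilon=\min\Bigl\{\frac1{12},\frac1\nu-1\Bigr\}>0.
\]
By the Cauchy--Schwarz inequality,
$\sum_{2N\le k<4N}\|d_k\|=O(N^{-\epsilon})$. Adding these bounds for
$N,2N,4N,\dots$ proves (c).

\medskip
(d) By (c), the even and odd subsequences of $\{x_k\}$ both converge at the
rate $O(k^{-\epsilon})$. They have the same limit $x_*$ because $s_k\to0$.
Finally, $r_k\to0$ by \eqref{eq:step}, so $r(x_*)=0$ and $f(x_*)=\lambda_*$.
\end{proof}

The tensors of Example~\ref{ex:cheb} show that nothing is lost in
Lemma~\ref{lem:cheb}, even if we ask only for convergence and allow
$\{\lambda_k\}$ to decrease.

\begin{theorem}\label{thm:sharp}
Fix $m\ge3$ and $n\ge2$, and let $\alpha:[-1,1]\to\R$ be Lipschitz. The
following are equivalent.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} converges for every symmetric $\A\in\RT$ with
$\|\A\|=1$ and every $x_0\in\Sigma$.
\item[(ii)] $\alpha(\lambda)\ge\gamma_m(\lambda)$ for all $\lambda\in[-1,1]$.
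\end{enumerate}
In this case, properties (a)--(d) of Theorem~\ref{thm:conv} hold for every
$x_0$ whenever $\|\A\|\le1$. In particular, a constant shift satisfies (i) if
and only if $\alpha\ge c_m$.
\end{theorem}

\begin{proof}
Write $\sigma(\lambda)=\alpha(\lambda)+\lambda$.

Assume (ii). Then $\sigma(T_m(b))\ge bT_m'(b)/(2m)$ on $[\xi,1]$, so $\sigma>0$
on $(-1,1]$ and $\sigma(-1)\ge0$. If $\sigma(-1)=0$, the Lipschitz condition
would give $bT_m'(b)=O(T_m(b)+1)$ as $b\downarrow\xi$. This is impossible,
because at $\xi$ the left side has a simple zero and $T_m+1$ has a double zero.
Thus $\sigma>0$ on $[-1,1]$. By Lemma~\ref{lem:cheb}, Theorem~\ref{thm:conv}
applies whenever $\|\A\|\le1$.

Assume (i). If $\sigma(T_m(a))=0$ for some $a\in[\xi,1]$, then $\A=\Z_a$ and
$x_0=e_1$ give $\hat x_1=0$. Hence $\sigma$ has no zero on $[-1,1]$. If
$\sigma<0$ throughout, then $x_k^Tx_{k+1}<0$ for every $k$, which rules out
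convergence. Therefore $\sigma>0$ throughout.

Suppose now that $\alpha(\lambda)<\gamma_m(\lambda)$ at $\lambda=T_m(a)$, where
$a\in[\xi,1]$. This means that
\[
 \omega\equiv\frac{aT_m'(a)}{m\sigma(\lambda)}>2,
\]
and in particular $a>\xi$. Consider the map \eqref{eq:Phi} for $\Z_a$. For
small $h>0$,
\[
 \Phi(h)+h=(2-\omega)h+o(h)<0.
\]
At $\bar h=\arccos(\xi/a)\in(0,\pi/2)$, we have $T_m'(a\cos\bar h)=0$, so
$\Phi(\bar h)+\bar h=2\bar h>0$. By continuity, $\Phi(h)=-h$ for some
$h\in(0,\bar h)$. Starting from $x(h)$, the iterates alternate between the
distinct points $x(h)$ and $x(-h)$, contrary to (i).

The last assertion follows from Lemma~\ref{lem:cm}.
\end{proof}

\begin{corollary}\label{cor:const}
Let $\A\in\RT$ be symmetric and nonzero, let $x_0\in\Sigma$, and let the shift
$\alpha$ be constant. Properties (a)--(d) of Theorem~\ref{thm:conv} hold under
any one of the following conditions.
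\begin{enumerate}
\item[(1)] $\alpha\ge c_m\|\A\|$.
\item[(2)] $m$ is even, $\lmin<\lmax$, and
$\alpha\ge\frac{c_m-1}2\lmax-\frac{c_m+1}2\lmin$.
\item[(3)] $\alpha>\|\A\|_F$.
\item[(4)] $f(x)+\kappa\|x\|^m$ is convex, $\alpha\ge(\kappa-\lambda_0)/2$, and
$\alpha>-\lambda_0$.
\end{enumerate}
The bounds on $\alpha$ in (1)--(3) are sharp. If one is violated, then
Algorithm~\ref{alg} fails to converge for some starting point and some
symmetric tensor in $\RT$ with the same value of $\|\A\|$, of $(\lmin,\lmax)$,
or of $\|\A\|_F$, respectively.
\end{corollary}

\begin{proof}
Multiplying $\A$ and $\alpha$ by the same positive number does not change
$\{x_k\}$. Hence (1) and its sharpness follow from Theorem~\ref{thm:sharp}.

For (2), let $\mu=(\lmax+\lmin)/2$ and $w=(\lmax-\lmin)/2$. The polynomial
$(f(x)-\mu\|x\|^m)/w$ defines a tensor of norm one, which produces the same
vectors with the shift $(\alpha+\mu)/w$. Condition (2) says that this shift is
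at least $c_m$. Sharpness follows because the counterexamples in
Theorem~\ref{thm:sharp} can all be taken to be tensors $\Z_a$, whose extreme
eigenvalues are $\pm1$.

Conditions (3) and (4) imply the hypotheses of Theorem~\ref{thm:conv} by
Lemmas~\ref{lem:frob} and \ref{lem:convex}. For the sharpness of (3), scale so
that $\|\A\|_F=1$. If $|\alpha|\le1$, the tensor
$-\alpha e_1^{\otimes m}+\sqrt{1-\alpha^2}\,u^{\otimes m}$ with a unit vector
$u\perp e_1$ gives $\hat x_1=0$ from $x_0=e_1$. If $\alpha<-1$, then
$x_k^Tx_{k+1}<0$ for all $k$.
\end{proof}

Condition (4) includes the earlier convexity hypothesis. If
$f(x)+\kappa\|x\|^m$ is strictly convex, then $\kappa>-\lambda_0$, so (4)
allows both $\alpha=\kappa$ and the smaller shift $(\kappa-\lambda_0)/2$.

\begin{example}
We return to the tensors of Example~\ref{ex:km}. Table~\ref{tab} compares the
sufficient shifts. The experimental choices $|\alpha|=2$ and $|\alpha|=1$ of
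\cite{KM} lie below $\beta(\A)$ but above $c_m\|\A\|$. Corollary~\ref{cor:const}
therefore proves that they give convergence from every starting point.
\end{example}

\begin{table}[ht]
\centering
\caption{Bounds on the shift for the tensors of Example~\ref{ex:km}. The last
two columns can be computed directly from the entries.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
Tensor & $\beta(\A)$ \cite{KM} & $c_m\|\A\|$ &
$(m-1)\sum|a_{i_1\cdots i_m}|$ \cite{KM} & $\|\A\|_F$\\\hline
$\R^{[4,3]}$ & 3.286 & 1.369 & 55.662 & 2.253\\\hline
$\R^{[3,3]}$ & 1.746 & 0.939 & 9.356 & 0.982\\\hline
\end{tabular}
\end{table}

Appendix~\ref{sec:more} shows that the rate in Theorem~\ref{thm:conv}(b) is
attained, and that a shift below the threshold can fail on a set of starting
points of positive measure.

\subsection{Fixed point analysis}\label{sec:fp}

The smaller shifts lead to the same kind of eigenpairs as the larger ones. For
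a constant shift $\alpha>\|\A\|$, one step of the method is an analytic map
$\phi:\Sigma\to\Sigma$ whose fixed points are the eigenvectors. At an eigenpair
$(\lambda,x)$, its differential is
\begin{equation}\label{eq:J}
 D\phi(x)=I+\frac{C(x)}{\lambda+\alpha}\quad\text{on }x^\perp.
\end{equation}
Part (a) below extends \cite[Theorem~4.8]{KM}, and part (b) is the counterpart
of the saddle avoidance result in \cite{KP}.

\begin{theorem}
Let $\A\in\RT$ be symmetric and nonzero, and let the shift $\alpha$ be
constant.
\begin{enumerate}
\item[(a)] If $\alpha>c_m\|\A\|$ or $\alpha>\|\A\|_F$, then an eigenpair
$(\lambda,x)$ is negative stable if and only if $\rho(D\phi(x))<1$.
\item[(b)] If $\alpha\ge c_m\|\A\|$ or $\alpha>\|\A\|_F$, then $C(x_*)$ is
negative semidefinite at the limit $x_*$ for almost every $x_0\in\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemmas~\ref{lem:cheb}--\ref{lem:frob}, some $\alpha'<\alpha$ is
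admissible at $x$. Expanding $G(\cdot\,;x,\alpha')$ about $x$ by
\eqref{eq:taylor} shows that $C(x)+2(\lambda+\alpha')I$ is positive
semidefinite on $x^\perp$. Thus all eigenvalues of \eqref{eq:J} exceed $-1$.
They are all less than $1$ exactly when $(\lambda,x)$ is negative stable.

(b) The limit exists by Corollary~\ref{cor:const}. At a global minimizer of $f$
on $\Sigma$, the matrix $C$ is positive semidefinite, so \eqref{eq:J} is
invertible. The Jacobian determinant of $\phi$ is thus a nonzero analytic
function on the connected manifold $\Sigma$, and it vanishes only on a set of
measure zero. If $C(x_*)$ has a positive eigenvalue, then
$\rho(D\phi(x_*))>1$. Theorem~\ref{thm:mb} completes the proof.
\end{proof}

\subsection{Relationship to the matrix power method}

For $m=2$, formula \eqref{eq:gamma} would give
$\gamma_2(\lambda)=(1-\lambda)/2$. The condition $\alpha\ge\gamma_2(\lambda)$
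then reads $\lambda+\alpha\ge-(-1+\alpha)$. It says that the shifted eigenvalue
$\lambda+\alpha$ is not dominated by a negative shifted eigenvalue coming from
the bottom of the interval $[-1,1]$. The shifted matrix need not be positive
semidefinite. Theorem~\ref{thm:sharp} is the tensor version of this familiar
distinction: the Jacobian may have negative eigenvalues, and the iterates may
oscillate as they converge.

\subsection{Comparison to other analyses}

Part of the gap between $m-1$ and $c_m$ is the classical gap between the step
sizes $1/L$ and $2/L$ for a gradient method with an $L$-Lipschitz gradient.
Indeed, bounding the Hessian of $f$ by $m\beta(\A)$ on the unit ball shows that
$(\beta(\A)-f(x))/2$ is admissible, which leads to the constant shift
$\frac m2\|\A\|$. This is not sharp for any order, and it covers neither of the
shifts in Example~\ref{ex:km}. Lemma~\ref{lem:cheb} closes the remaining gap by
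finding the best quadratic lower bound at each level of $f$.

The analysis in \cite{KP} belongs to the family of {\L}ojasiewicz arguments
that bound the length of the path. No such bound holds at the threshold.
Convergence of gradient descent at a critical step size has been proved locally
near a manifold of flat minima, under structural assumptions, by MacDonald and
Vidal \cite{MV}. Theorem~\ref{thm:conv} is global and assumes nothing about the
set of eigenvectors.

Small explicit shifts are also known for the specially structured tensors in
subspace power methods \cite{KP,WPKS}, where they are chosen to ensure
convexity. Condition (3) of Corollary~\ref{cor:const} applies to every
symmetric tensor.

\section{Conclusions}

For real symmetric tensors of order $m\ge3$ and dimension $n\ge2$, the least
nonnegative constant shift that guarantees convergence of SS-HOPM, given the
spectral norm, is $c_m\|\A\|$. For tensors of norm one, a Lipschitz rule
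guarantees convergence exactly when it is at least $\gamma_m$. When only the
entries are at hand, any shift above the Frobenius norm is safe.

Several questions remain. What is the best exponent in
Theorem~\ref{thm:conv}(d) for given $m$ and $n$? The smallest safe shift need
not be the fastest, as Example~\ref{ex:slow} shows; which safe rule is best on
typical tensors? Can the convex function in Lemma~\ref{lem:cheb} be used to
analyze methods for generalized tensor eigenpairs?

\appendix
\section{Further examples}\label{sec:more}

Both examples use $\Z_a$ with $a=a_m$ from Lemma~\ref{lem:cm} and a constant
shift $\alpha>1$. Let $\bar h=\arccos(\xi/a)$. For $|h|<\bar h$, formula
\eqref{eq:Phi} becomes
\[
 \Phi(h)=h-\arctan\bigl(\omega(h)\tan h\bigr),\qquad
 \omega(h)=2\,\frac{\gamma_m(\lambda)+\lambda}{\alpha+\lambda}>0,\qquad
 \lambda=T_m(a\cos h).
\]
The function $\omega$ is even and analytic, and $0$ is the only fixed point of
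$\Phi$ in $(-\bar h,\bar h)$.

\begin{example}[At the threshold]\label{ex:slow}
Let $\alpha=c_m$. Then $\omega(h)\le2=\omega(0)$. Since
$\arctan(2t)<2\arctan t$ for $t>0$, we have
\begin{equation}\label{eq:contract}
 |\Phi(h)|<|h|\quad\text{for }0<|h|<\bar h.
\end{equation}
Write $\omega(h)=2-\zeta h^2+O(h^4)$, where $\zeta\ge0$. Then
\[
 \Phi(h)=-h+(2+\zeta)h^3+O(h^5).
\]
For small $h_0\ne0$, the angles $h_{k+1}=\Phi(h_k)$ therefore alternate in
sign, tend to zero, and satisfy $h_{k+1}^{-2}-h_k^{-2}\to2(2+\zeta)$. Hence
$|h_k|$ is of exact order $k^{-1/2}$. Because $T_m'(a)>0$, the error
$\lambda_*-\lambda_k$ is of exact order $1/k$. Moreover,
$\sum_k\|x_{k+1}-x_k\|=\infty$.
\end{example}

\begin{example}[Below the threshold]
We show that for every constant $\alpha\in(0,c_m)$ there is a symmetric tensor
with $\|\A\|\le1$ for which the iterates are well defined but fail to converge
from almost every point of a spherical cap. For $m\ge6$, they fail from almost
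every point of $\Sigma$.

It suffices to treat $\Z_a$ with $\alpha\in(1,c_m)$ close to $c_m$. Smaller
shifts are then covered by scaling the tensor and the shift down together. By
\eqref{eq:contract} and continuity in $\alpha$, the map $\Phi$ sends
$[-\bar h/2,\bar h/2]$ into itself. Its only fixed point there is repelling,
since $\Phi'(0)=1-\omega(0)<-1$.

If $\{x_k\}$ converges, so does $\{h_k\}$, because each step changes the angle
by less than $\pi/2$. An orbit can converge to a repelling fixed point only by
landing on it. The map $\Phi$ is analytic and nonconstant on $\R$, so each
point has at most countably many preimages. Thus only countably many
$h_0\in[-\bar h/2,\bar h/2]$ lead to convergence, and the corresponding
starting points have measure zero in $\Sigma$.

If $m\ge6$, then $a=1$ and
\[
 \Phi(h)=h-\arctan\frac{\sin mh}{\alpha+\cos mh}\quad\text{for all }h\in\R.
\]
The fixed points are the multiples of $\pi/m$. At each of them, $\Phi'$ equals
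either $1-m/(\alpha+1)<-1$ or $1+m/(\alpha-1)>1$. All are repelling, so the
same argument applies on the whole sphere.
\end{example}

\end{document}
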